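# Conditional inference and the exchange algorithm in minimum information Markov models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum information Markov model separates the temporal dependence of a time series from its stationary distribution, which can be eliminated by conditioning on the unordered sample. We study the resulting conditional likelihood estimator (CLE) and the exchange algorithm that computes it, for chains of any order on general state spaces. For every bounded dependence function, however strong, and every data set of length $n$, the algorithm has relaxation time of order $n$. For every stationary chain with a positive transition density, with no assumption on its mixing rate, we identify the square-integrable martingale statistics of its transitions that the algorithm conserves. Nonzero statistics orthogonal to these are resampled from their Gaussian limit in $k_n$ steps if and only if $k_n/n\to\infty$. Under identifiability and differentiability in quadratic mean, the CLE is asymptotically normal, and one scoring step based on such a run is asymptotically equivalent to it. The CLE is semiparametrically efficient under a second-moment condition and two maximal correlation conditions. These three conditions hold for all bounded dependence functions and all nondegenerate stationary Gaussian vector autoregressions.

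## 1 Introduction

In many time series the object of interest is the temporal dependence, while the stationary distribution is a nuisance. That distribution may be high-dimensional, heavy-tailed, or defined on a mixed domain. It is then desirable to estimate the dependence without modeling the distribution at all.

Copula-based Markov models are one approach. Chen, Wu and Yi [4] obtained efficient estimators in these models by fitting a smooth univariate marginal density with sieves, assuming geometric ergodicity. Another approach is the minimum information Markov model of Sukeda and Sei [18], built on the kernel of Sei [15]. In this model, the law of the data given their unordered values does not involve the marginal distribution. Sukeda and Sei proposed to maximize this conditional likelihood with an exchange algorithm. They gave no sampling theory or running-time bound, and in their experiments the method was slow and less accurate than pseudo likelihood. They therefore recommended pseudo likelihood, although methods of that type can lose much efficiency in Markov chains [9].

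In this paper, we determine the order of the computational cost of conditioning and show when it is statistically efficient.

- For bounded dependence functions, the exchange algorithm has relaxation time of order $n$, uniformly over all data sets (Theorem 1).
- For any stationary chain with a positive kernel, the non-conserved part of a square-integrable martingale statistic of the transitions satisfies a central limit theorem given the unordered sample. The algorithm reaches this limit exactly when the number of steps per observation diverges (Theorem 2).
- Under identifiability and differentiability in quadratic mean, the CLE is asymptotically normal (Theorem 3) and is reproduced by one scoring step of nearly linear cost (Theorem 5). It is semiparametrically efficient under moment and maximal correlation conditions (Theorem 4).

The conditional method originates with Sei and Yano [16], who treated independent observations and proved consistency for Lipschitz statistics on totally bounded spaces. Mukherjee and Tagami [14] derived the limit law of a pseudo likelihood estimator for exponential families on permutations. Hayashi and Watanabe [7] studied estimation in exponential families of finite-state chains. Under independence, Theorem 2(i) is a permutation limit theorem of the type proved by Wald and Wolfowitz [21]. Spectral gap bounds of the optimal order are known for exchange dynamics with weak interactions [1], for small perturbations of uniform permutations [3], and for lattice gases under mixing conditions [13]. Theorem 1 allows $n$ distinct values and interactions of any fixed strength.

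Our proofs borrow several ideas. Theorem 1 starts from the squared-generator argument of [1, 3, 11] and uses weighted windows, as in [5]. Theorem 2 adapts the Boltzmann–Gibbs principle [2] and the decomposition into conserved quantities and currents [10]. It combines these with exchangeable pairs [17] and conditional centering [6]. Starting a short run at the data is the idea of contrastive divergence [8], and the one-step construction is Le Cam's [20].

Section 2 analyzes the algorithm, and Section 3 treats estimation. Examples appear in Section 4 and limitations in Section 5. The proofs are collected in the Appendix.

### 1.1 Preliminaries and notation

The state space $\mathcal X$ is a standard Borel space with a $\sigma$-finite measure. Densities refer to its products, and identities between functions hold almost everywhere. We write $x_{s:t}=(x_s,\dots,x_t)$ for $s\le t$. The map $\tau_{st}$ swaps positions $s$ and $t$, and $D_{st}f=f\circ\tau_{st}-f$.

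The *maximal correlation* of two random elements is the supremum of the correlations between square-integrable functions of them. Convergence of conditional laws means weak convergence in probability. We use Le Cam's third lemma and Hájek's convolution theorem in their standard forms [20].

## 2 The model and the exchange algorithm

Fix an order $d\ge1$ and a measurable dependence function $h:\mathcal X^{d+1}\to\mathbb R^K$. Let $\mathcal L$ be the space of functions
$$\kappa(x_{1:d})-\kappa(x_{0:d-1})-\delta(x_d),$$
where $\kappa$ and $\delta$ are real-valued and measurable. We call such a function a *coboundary* if $\delta=0$.

**Definition 1** ([18]). A transition density $w(x_d\mid x_{0:d-1})$ is a minimum information Markov kernel with parameter $\theta$ if $\log w-\theta^\top h\in\mathcal L$.

Except in Theorem 1, $(X_t)_{t\in\mathbb Z}$ is a stationary chain whose kernel $w$ has parameter $\theta_0$ and whose initial $d$-block has a density. We denote its marginal by $r$. Every positive kernel is covered, by taking $h=\log w$ and $\theta_0=1$.

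Let $\mathcal F_t=\sigma(X_s:s\le t)$, and let $E_t$ be conditional expectation given all coordinates except $X_t$. We use three facts.

- **(F1)** All finite-dimensional densities are positive.
- **(F2)** The joint law of finitely many blocks approaches the product of their laws in total variation as the gaps between them grow. Indeed, the chain of $d$-blocks is irreducible and aperiodic, so it converges in total variation from almost every state [19, Theorem 1].
- **(F3)** By the Markov property, $E_t$ commutes with conditioning on any set of coordinates containing $t-d,\dots,t+d$.

Let $\Pi$ be the group of permutations of the interior positions $d+1,\dots,n-d$. Let $\mathcal S_n$ be the $\sigma$-field of $\Pi$-invariant events determined by $X_{1:n}$. For $g\in\mathcal L$, the sum $\sum_{t=d+1}^n g(x_{t-d:t})$ is $\Pi$-invariant. Hence the conditional law of the ordering is
$$\mu_\theta(\pi)=\frac{e^{\theta^\top T_n(\pi x)}}{\sum_{\pi'\in\Pi}e^{\theta^\top T_n(\pi' x)}},\qquad T_n(x)=\sum_{t=d+1}^n h(x_{t-d:t}).$$

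**Definition 2** (Exchange algorithm). One step at parameter $\theta$ picks distinct interior positions $s,t$ uniformly at random. It replaces $x$ by $\tau_{st}x$ with probability
$$c^\theta_{st}(x)=\min\{1,\exp(\theta^\top D_{st}T_n(x))\}.$$

The transition operator $Q_\theta$ is reversible for $\mu_\theta$. Each step needs $O(d)$ evaluations of $h$.

### 2.1 Relaxation time

The first result makes no assumption on how the data were generated.

**Theorem 1.** *For every $d\ge1$ and $b<\infty$ there is $c(d,b)>0$ with the following property. If $|\theta^\top h|\le b$, then for every $n\ge2d+2$ and every $x\in\mathcal X^n$, the spectral gap of the exchange algorithm on $\Pi$ satisfies*
$$\frac{c(d,b)}{n}\le \operatorname{gap}(Q_\theta)\le\frac4{n-2d}.$$

*Proof.* See Appendix A. ∎

It follows that the average of any function $f$ over $k$ stationary steps has variance $O(n/k)\operatorname{Var}_{\mu_\theta}f$. It also follows that the lazy version of the algorithm mixes in $O(n^2\log n)$ steps from any ordering.

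### 2.2 Conserved statistics and orthogonality

Theorem 1 does not cover autoregressions, whose dependence functions are unbounded. For these we follow individual statistics along the run. Consider the Hilbert space of martingale differences
$$\mathcal M=\{m\in L^2(\mathcal F_0):E[m\mid\mathcal F_{-1}]=0\},$$
and write $m_t$ for the shift of $m$ by $t$. Let $\mathcal N$ consist of the elements of $\mathcal M$ of the form $g(X_{-d:0})$ with $g\in\mathcal L$. Lemma 3 shows that $\mathcal N$ is closed.

The algorithm conserves $\sum_{t=d+1}^n m_t$ for every $m\in\mathcal N$. The next theorem describes what happens in the orthogonal directions.

**Theorem 2.** *Let $m=m(X_{-d:0})$ be a vector with components in $\mathcal N^\perp\subset\mathcal M$, and suppose that $\Sigma=E[mm^\top]\neq0$. Put*
$$Z_n(x)=n^{-1/2}\sum_{t=d+1}^n m(x_{t-d:t}).$$

*(i) The law of $Z_n(X_{1:n})$ given $\mathcal S_n$ converges to $N(0,\Sigma)$.*

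*(ii) Let $X^{(k)}$ be the state after $k$ steps of the exchange algorithm at $\theta_0$, started at $X_{1:n}$. The law of $Z_n(X^{(k_n)})$ given $X_{1:n}$ converges to $N(0,\Sigma)$ if and only if $k_n/n\to\infty$.*

*Proof.* See Appendix B. ∎

No mixing rate, continuity, or moment of $h$ is assumed. The theorem applies, for example, with $k_n$ of order $n\log\log n$, when many positions have never been proposed for a swap.

## 3 Parameter estimation

### 3.1 Maximum conditional likelihood estimation

The CLE $\hat\theta$ maximizes $\mu_\theta(\mathrm{id})$. Let $G_n(\theta)$ be the covariance matrix of $T_n$ under $\mu_\theta$. We use two assumptions.

**(A1)** *Identifiability.* If $u^\top h\in\mathcal L$, then $u=0$.

**(A2)** *Differentiability in quadratic mean.* There are kernels $w_\theta$ with parameter $\theta$, defined near $\theta_0$ with $w_{\theta_0}=w$, and a square-integrable score $\dot\ell(X_{-d:0})$ such that
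$$E\Big[\Big(\sqrt{w_{\theta_0+v}/w}-1-\tfrac12v^\top\dot\ell\Big)^2\Big]=o(|v|^2).$$

Assumption (A2) asks for just one such family, and its marginal may vary freely with $\theta$. Let $m$ be the componentwise projection of $\dot\ell$ onto $\mathcal N^\perp$, and put $J=E[mm^\top]$.

**Theorem 3.** *Under (A1) and (A2), $m$ does not depend on the family chosen, and $J$ is positive definite. With probability tending to one, the CLE exists and is unique. It satisfies*
$$\sqrt n(\hat\theta-\theta_0)=J^{-1}n^{-1/2}\sum_{t=d+1}^n m_t+o_P(1).\tag{1}$$
*The law of $\sqrt n(\hat\theta-\theta_0)$ given $\mathcal S_n$ converges to $N(0,J^{-1})$, and $G_n(\hat\theta)/n\to J$ in probability. The conditional likelihood ratio statistic for $\theta=\theta_0$ converges in law to $\chi^2_K$.*

*Proof.* See Appendix C. ∎

In particular, the normalized estimation error is asymptotically independent of the entire empirical marginal distribution.

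### 3.2 Fisher information and efficiency

The following conditions involve only the true chain.

- **(B1)** $|h(x_{0:d})|\le\sum_{j=0}^d a(x_j)$ for some nonnegative $a\in L^2(r)$.
- **(B2)** For some $k\ge1$, the maximal correlation of $X_{1:d}$ and $X_{k+1:k+d}$ is less than one.
- **(B3)** The maximal correlation of $X_0$ and $(X_{-d:-1},X_{1:d})$ is less than one.

**Theorem 4.** *Under (B1)–(B3), assumption (A2) holds for a family of stationary chains whose score is exactly $m$. In the positive semidefinite order,*
$$J=\min_{f\in L^2(r)^K}\ \lim_{n\to\infty}\frac1n\operatorname{Cov}\Big(T_n+\sum_{t=d+1}^nf(X_t)\Big).\tag{2}$$
*If (A1) also holds, the CLE is semiparametrically efficient. That is, it is regular, and the limit law of every regular estimator is a convolution of $N(0,J^{-1})$ with another law.*

Sukeda and Sei [18, Proposition 2] proved orthogonality of the dependence and marginal parameters for $d=1$. The next result gives conditions under which the CLE attains the information available when the marginal is known.

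**Proposition 1.** *Suppose that (A2) holds for stationary chains that all have marginal $r$. Then $J=E[\dot\ell\dot\ell^\top]$ in each of the following cases.*

*(i) The order is $d=1$.*

*(ii) Condition (B3) holds, the stationary law of $X_{1:d}$ is continuous at $\theta_0$ in total variation, and, for each $f\in L^2(r)$, $\operatorname{Var}_\theta\sum_{t=1}^nf(X_t)=O(n)$ uniformly near $\theta_0$.*

Both results are proved in Appendix D.

### 3.3 Computation in nearly linear time

We begin with a version of the bipartition pseudo likelihood of [18] that uses a fixed pairing. Put $n'=\lfloor(n-2d)/2\rfloor$.

1. Minimize $\sum_{s=d+1}^{d+n'}\log\{1+\exp(\theta^\top D_{s,s+n'}T_n(X_{1:n}))\}$. Round the minimizer to a nearest point $\tilde\theta$ of $n^{-1/2}\mathbb Z^K$.
2. Run the exchange algorithm at $\tilde\theta$ for $k_n$ steps, starting from the data and without burn-in. Record the empirical mean $\bar T$ and covariance $\hat G$ of $T_n$.
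3. Return $\check\theta=\tilde\theta+\hat G^{-1}(T_n(X_{1:n})-\bar T)$.

**Theorem 5.** *Assume (A1) and (A2), and let $k_n/n\to\infty$. Then $\check\theta$ is well defined with probability tending to one. Moreover, $\sqrt n(\check\theta-\hat\theta)\to0$ and $\hat G/n\to J$ in probability.*

*Proof.* See Appendix E. ∎

The procedure requires one logistic regression with about $n/2$ rows and $k_n$ proposed swaps, where $k_n/n$ may diverge arbitrarily slowly. By comparison, the full pseudo likelihood of [18] has order $n^2$ terms.

## 4 Examples

### 4.1 Gaussian autoregressive models

**Example 1** (VAR($d$) model). Consider a centered stationary Gaussian VAR($d$) process in $\mathbb R^p$ with nonsingular noise covariance, and let $h=(x_d\otimes x_{d-j})_{j=1}^d$. Condition (B1) is immediate, and (A1) follows from Lemma 2. The maximal correlation of jointly Gaussian vectors is their largest canonical correlation [12]. It is less than one when their joint covariance is nonsingular, so (B2) and (B3) hold.

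Hermite polynomials of different degrees are orthogonal, so the minimum in (2) is attained by quadratic forms $f$. Hence the components of $m$ lie in the space of martingale differences obtained from $u^\top h$ by adding a quadratic form in $x_d$, a constant, and a coboundary. This space has dimension at most $p^2d+p(p+1)/2$, and it contains that many linearly independent scores of the Gaussian model. Thus $m$ lies in their span. The estimators $\hat\theta$ and $\check\theta$ are therefore asymptotically equivalent to the Gaussian maximum likelihood estimator, although they do not use Gaussianity.

For AR(1) with coefficient $\phi$ and stationary variance $\tau^2$, formula (2) gives
$$J=\frac{\tau^4}{1-\phi^2}\min_{a\in\mathbb R}\big\{1+4\phi^2-\phi^4+8a\phi+2a^2(1+\phi^2)\big\}=\frac{\tau^4(1-\phi^2)^2}{1+\phi^2}.$$
This equals the Fisher information $g_\theta$ computed in [18, Example 1].

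### 4.2 Other examples

**Example 2** (Bounded dependence). Let $h$ be bounded. The conditional densities of $X_{d+1:2d}$ given different values of $X_{1:d}$ are within a constant factor of one another. The same holds for $X_0$ given its neighbors. Each joint law in (B2) and (B3) therefore dominates a positive multiple of the product law, which makes its maximal correlation less than one. Under (A1), the CLE is thus efficient for every state space and marginal.

**Example 3** (Heavy tails and slow mixing). Let $h(x,y)=xy$, let $\theta>0$, and take
$$w_\theta(y\mid x)\propto e^{-\theta(y-x)^2/2}q(y),\qquad q(y)=(1+y^2)^{-1/2}.$$
This chain is reversible, with stationary density comparable to $(1+x^2)^{-1}$. The ratio $q(y)/q(x)$ and its inverse are at most $\{2+2(y-x)^2\}^{1/2}$. Hence $(y-x)^2$ has uniformly bounded conditional exponential moments near zero, and (A2) holds.

Here $h$ is not integrable. Condition (B2) also fails, since the correlation of $1\{X_0>M\}$ and $1\{X_k>M\}$ tends to one as $M\to\infty$. Theorems 3 and 5 nevertheless apply.

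The CLE is efficient here too. For bounded $f$, replacing $q$ by $qe^{(\theta-\theta_0)f}$ gives a stationary family with score $\dot\ell+f(X_0)-E[f(X_0)\mid X_{-1}]$. By the truncation in the proof of Proposition 1(i), these scores approximate $m$ in $L^2$.

## 5 Concluding remarks

Under (A1) and (B1)–(B3), the conditional likelihood removes an arbitrary marginal distribution, attains the semiparametric bound, and can be maximized to first-order accuracy at nearly linear cost. Asymptotic normality and the computational guarantee require only (A1) and (A2).

We have not tracked the dependence of $c(d,b)$ on its arguments, so Theorem 1 is compatible with the low acceptance rates reported in [18]. Theorems 2–5 concern a fixed, correctly specified stationary chain and give no convergence rates. We do not know whether (A1) and (A2) alone always imply efficiency within the stationary model.

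## A Proof of Theorem 1

An eigenfunction with a small eigenvalue has small second differences. We show that this makes it nearly additive over randomly placed intervals, and then use that additivity to bound the eigenvalue from below.

**Lemma 1.** *Partition a finite set of positions into blocks $B_1,B_2,B_3$ and singleton blocks $l_0,\dots,l_q$, where $q\ge\max\{3,|B_1|+|B_2|+|B_3|\}$. Let $F$ be a function of the arrangements $y$ of distinct letters on these positions. Suppose that $D_{ij}D_{kl}F=0$ whenever $i,j,k,l$ lie in four different blocks. Then, once the letters at $l_1,\dots,l_q$ are fixed,*
$$F(y)=\phi_1(y_{B_1})+\phi_2(y_{B_2})+\phi_3(y_{B_3})+\mathrm{const}$$
*for some functions $\phi_1,\phi_2,\phi_3$.*

*Proof.* Let $i,j$ lie in different blocks. Transpositions between the remaining blocks generate all permutations of the remaining positions. Hence $D_{ij}F$ depends only on the contents of the two blocks containing $i$ and $j$.

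In particular, $D_{l_pl_0}F(y)=\alpha_p(y_{l_p},y_{l_0})$ with $\alpha_p$ antisymmetric. For three distinct letters put
$$C_p=\alpha_p(a,a')+\alpha_p(a',a'')+\alpha_p(a'',a).$$
Summing the increments of $F$ along $(\tau_{l_pl_0}\tau_{l_{p'}l_0})^3=\mathrm{id}$ gives $C_p+C_{p'}=0$ for $p\ne p'$. Since $q\ge3$, every $C_p$ vanishes. Thus $\alpha_p(a,a')=\gamma_p(a')-\gamma_p(a)$ for some $\gamma_p$. The function $F'=F-\sum_{p\ge1}\gamma_p(y_{l_p})$ is then invariant under permutations of the singletons.

Now fix the $q$ letters in the statement. For a word $u$ in the other letters, define $\phi_\nu(u)$ as the value of $F'$ when $B_\nu$ holds $u$, the other two blocks hold prescribed words in the $q$ fixed letters, and the singletons hold the rest. For $i\in B_\nu$, the first paragraph gives $D_{il_0}F=D_{il_0}\phi_\nu$. These transpositions generate the permutations of $B_1\cup B_2\cup B_3\cup\{l_0\}$, so $F-\sum_\nu\phi_\nu$ is constant. ∎

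Number the interior positions $1,\dots,N$, where $N=n-2d$, and treat their values as distinct letters. Norms and inner products refer to $\mu=\mu_\theta$. The symbol $\mathbb E$ averages over positions, which are independent and uniform unless stated otherwise. Constants $c,C>0$ depend on $(d,b)$, and $C_L$ also depends on an integer $L\ge d$ chosen below.

A transposition changes $\mu$ by a factor of at most $C$. So does the exchange of two disjoint intervals of equal length, *whatever that length is*. Indeed, apart from at most $4d$ terms that straddle an endpoint, the terms of $T_n$ are only rearranged.

**Step 1: second differences.** Define
$$\eta_{ij}f=-\frac{\mu\circ\tau_{ij}}{\mu+\mu\circ\tau_{ij}}D_{ij}f,\qquad H=\mathbb E\,\eta_{ij}.$$
Each $\eta_{ij}$ is an orthogonal projection, and $c|D_{ij}f|\le|\eta_{ij}f|\le|D_{ij}f|$. The Dirichlet form of $Q_\theta$ dominates $\langle f,Hf\rangle$. It therefore suffices to bound the least positive eigenvalue $\lambda$ of $H$, and we may assume $\lambda\le1/N$.

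Take an eigenfunction $f$, put $e_{ij}=\|\eta_{ij}f\|^2$, and normalize $f$ so that $\mathbb Ee_{ij}=1$. Then
$$\lambda=\|Hf\|^2=\mathbb E\,a_{ijkl},\qquad a_{ijkl}=\langle\eta_{ij}f,\eta_{kl}f\rangle.$$
Call a quadruple *far* if all four distances between $\{i,j\}$ and $\{k,l\}$ exceed $d$. For such quadruples the projections commute, and
$$a_{ijkl}=\|\eta_{ij}\eta_{kl}f\|^2\ge c\|D_{ij}D_{kl}f\|^2.$$
Since $|a_{ijkl}|\le(e_{ij}+e_{kl})/2$, the other quadruples contribute at most $C/N$ to $\mathbb E|a_{ijkl}|$. Consequently,
$$\mathbb E\big[1_{\rm far}\|D_{ij}D_{kl}f\|^2\big]\le C/N.\tag{3}$$

**Step 2: weighted windows.** For $z\in\mathbb Z$, let $\omega_z(i)=(1-|i-z|/L)_+$. Then $\sum_z\omega_z(i)=L$, and $s=\sum_z\omega_z(i)^2$ lies in $[2L/3,L]$. Put
$$\Gamma(i-k)=s^{-1}\sum_z\omega_z(i)\omega_z(k),\qquad V_z=\sum_{i=1}^N\omega_z(i)\,\mathbb E_j\eta_{ij}f.$$
We have $0\le\Gamma\le1$, and $\Gamma(t)=0$ for $|t|\ge2L$. Also,
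$$1-\Gamma(t)=\frac1{2s}\sum_z(\omega_z(t)-\omega_z(0))^2\le Ct^2/L^2.$$
Let $\Omega=\Gamma(i-k)+\Gamma(i-l)+\Gamma(j-k)+\Gamma(j-l)$. By symmetry,
$$\mathbb E[\Omega a_{ijkl}]=\frac4{N^2s}\sum_z\|V_z\|^2.$$

We next bound $\mathbb E[(1-\Omega)a_{ijkl}]$ from below. Suppose that at most one of the four distances is at most $2L$. The integrand is then nonnegative for far quadruples and at least $-CL^{-2}|a_{ijkl}|$ otherwise. These quadruples contribute at least $-C/(L^2N)$.

The event that two specified distances are at most $2L$ has probability at most $C_LN^{-2}$ given one of the pairs $(i,j),(k,l)$, and at most $C_LN^{-1}$ given the other. By Cauchy–Schwarz, such events contribute at most $C_LN^{-3/2}$ in absolute value. Hence
$$N\lambda\ge\frac4L\cdot\frac1N\sum_z\|V_z\|^2-\frac C{L^2}-\frac{C_L}{\sqrt N}.\tag{4}$$

**Step 3: test functions.** Assume $N\ge4L$. Let $I_z=\{i\in\{1,\dots,N\}:\omega_z(i)>0\}$, with elements $i_1<i_2<\cdots$. Independently choose a uniform interval $B_3=\{k_1<\dots<k_{2L}\}$ and a uniform position $l_0$.

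If $I_z$, $B_3$ and $\{l_0\}$ are disjoint, let $x^p$ be obtained from $x$ by exchanging the first $p$ positions of the two intervals. Define
$$\Phi_z(x)=-\sum_{p=1}^{|I_z|}(D_{i_pl_0}f)(\tau_{k_pl_0}x^{p-1}),$$
and set $\Phi_z=0$ if they are not disjoint. Each map $x\mapsto\tau_{k_pl_0}x^{p-1}$ is a bijection that changes $\mu$ by a factor of at most $C$. Thus
$$\frac1N\sum_z\mathbb E\|\Phi_z\|^2\le\frac{CL}N\sum_z\sum_{i\in I_z}\mathbb E_{l_0}e_{il_0}\le CL^2.\tag{5}$$

Choose $(i,z)$ with probability $\omega_z(i)/(NL)$, and let $(j,z')$ be an independent copy. Both $i$ and $j$ are uniform. Put $\Psi=\Phi_z+\Phi_{z'}-f$, using the same $B_3$ and $l_0$ in both terms. We claim that
$$|\mathbb E\langle\eta_{ij}f,\eta_{ij}\Psi\rangle|\le C_LN^{-1/2}.\tag{6}$$

Set $B_1=I_z$ and $B_2=I_{z'}$, and add independent uniform positions $l_1,\dots,l_{6L}$. Let $\mathcal G$ be the event that all these blocks are more than $d$ apart.

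On $\mathcal G$, restrict $f$ to the rearrangements of $x$ on the union of the blocks. If this restriction satisfied the hypothesis of Lemma 1, the sum defining $\Phi_z$ would telescope to $\phi_1(x_{B_1})$ minus a function of $x_{B_3}$. The analogous statement would hold for $\Phi_{z'}$, and so $D_{ij}\Psi(x)$ would vanish.

By linear algebra, the linear functional $f\mapsto D_{ij}\Psi(x)$ is therefore a combination of the second differences in Lemma 1, evaluated at these rearrangements. Its coefficients depend only on the block sizes and on the places of $i,j$ in their blocks, so they are bounded by $C_L$. Each rearrangement changes $\mu$ by a factor of at most $C_L$. The blocks are independent, and each contains a given position with probability at most $C_L/N$. Thus (3) gives
$$\mathbb E[1_{\mathcal G}\|\eta_{ij}\Psi\|^2]\le C_L/N.$$

To handle $\mathcal G^c$, the identity $\tau_{ij}=\tau_{il}\tau_{jl}\tau_{il}$ gives $e_{ij}\le C\,\mathbb E_l(e_{il}+e_{jl})$. Given either $i$ or $j$, the probability of $\mathcal G^c$ is at most $C_L/N$. Hence $\mathbb E[1_{\mathcal G^c}e_{ij}]\le C_L/N$. Also, $\mathbb E\|\eta_{ij}\Psi\|^2\le C_L$ by (5). Applying Cauchy–Schwarz on $\mathcal G$ and on $\mathcal G^c$ proves (6).

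**Step 4: conclusion.** Inequality (6) states that
$$\Big|\frac2{NL}\sum_z\langle V_z,\mathbb E\Phi_z\rangle-1\Big|\le C_LN^{-1/2}.$$
Together with (5), this gives $N^{-1}\sum_z\|V_z\|^2\ge c$ for $N$ large in terms of $(d,b,L)$, where $c$ does not depend on $L$. By (4),
$$N\lambda\ge4c/L-C/L^2-C_LN^{-1/2}.$$
Choose $L$ large, and then $N$ large. For the remaining bounded range of $N$, the lower bound follows by comparison with uniform random transpositions.

For the upper bound, test the Dirichlet form on the indicator that position 1 holds a letter whose probability of being there is at most $1/2$. That position is selected with probability $2/N$, so the gap is at most $4/N$. ∎

## B Proof of Theorem 2

We show that every non-conserved direction can be approximated by a sum of terms that change sign under a swap. Summation by parts then gives Stein's equation.

### B.1 Swaps between two windows

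For $R\ge d$, let $W_t=X_{t-R:t+R}$, and let $W,W'$ be independent copies of $W_0$. Let $\sigma$ exchange their central coordinates. For a function $\Psi$ of one window, let $\nabla\Psi$ be the change in $\Psi(W)+\Psi(W')$ under $\sigma$.

By (F1) and Fubini's theorem, $\nabla\Psi=0$ if and only if $\Psi$ is a function of the center plus a function of the other coordinates. For $g$ on $\mathcal X^{d+1}$, put $A[g]=\sum_{t=0}^dg(x_{t-d:t})$.

**Lemma 2.** *A measurable function $g$ belongs to $\mathcal L$ if and only if $\nabla A[g]=0$. In particular, $\mathcal L$ is closed under almost everywhere convergence.*

*Proof.* Necessity follows by telescoping. For sufficiency, subtract a function of $x_d$ from $g$ so that $A[g]$ is free of $x_0$. We prove by induction on $j$ that, if $\sum_{t=0}^jf(x_{t-j:t})$ is free of $x_0$, then $f$ is a constant plus a coboundary. The case $j=0$ is clear.

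For $j\ge1$, fix a generic value of $x_{-j:-1}$. This gives $f(x_{0:j})+\kappa(x_{0:j-1})=\kappa'(x_{1:j})$ for some $\kappa,\kappa'$. Hence
$$f(x_{0:j})=\kappa(x_{1:j})-\kappa(x_{0:j-1})+f'(x_{1:j}),\qquad f'=\kappa'-\kappa.$$
Substituting this into the sum shows that $f'$ satisfies the hypothesis for $j-1$. ∎

Put $c=\min\{1,\exp(\theta_0^\top\nabla A[h])\}$. The law of $(W,W')$ weighted by $c$ is $\sigma$-invariant. A *current* is a function $\zeta=c\varphi$, where $\varphi$ is bounded, symmetric in $(W,W')$, and satisfies $\varphi\circ\sigma=-\varphi$.

Define $g_\zeta(W)=2E[\zeta\mid W]$. For integrable $\Psi$, the invariance gives
$$E[g_\zeta(W)\Psi(W)]=-\tfrac12E[\zeta\,\nabla\Psi].\tag{7}$$
Taking $\Psi$ free of the center shows that $E_0g_\zeta(W_0)=0$. Define
$$m^\zeta=\sum_{j=0}^R\big(E[g_\zeta(W_{-j})\mid\mathcal F_0]-E[g_\zeta(W_{-j})\mid\mathcal F_{-1}]\big)\in\mathcal M.$$
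Since $E[g_\zeta(W_s)\mid\mathcal F_{s-1}]=0$, telescoping shows that $\sum_{t=1}^n(g_\zeta(W_t)-m_t^\zeta)$ is bounded uniformly in $n$. The elements $m^\zeta$, over all $R$ and $\zeta$, form a linear space $\mathcal C$.

**Lemma 3.** *In $\mathcal M$ we have $\mathcal C^\perp=\mathcal N$. Hence $\mathcal N$ is closed and $\mathcal C$ is dense in $\mathcal N^\perp$.*

*Proof.* For $m\in\mathcal M$, put $A_R=\sum_{t=0}^Rm_t$ and $\Psi_R=E[A_R\mid X_{-R:R}]$. Stationarity and (7) give
$$E[m\,m^\zeta]=E[g_\zeta(W_0)A_R]=-\tfrac12E[\zeta\,\nabla\Psi_R].\tag{8}$$
If $m\in\mathcal N$, then $\nabla\Psi_R=0$, so $m\perp\mathcal C$.

Conversely, suppose that $m\perp\mathcal C$. Taking $\varphi=\operatorname{sign}\nabla\Psi_R$ gives $\nabla\Psi_R=0$ for every $R\ge d$. Thus $\Psi_R$ is a function of $X_0$ plus a function of the other coordinates. It follows that $(1-E_0)\Psi_R$ depends only on $X_{-d:d}$. For $d\le j\le R$, the martingale property and (F3) give
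$$E[(1-E_0)A_j\mid X_{-R:j}]=E[(1-E_0)\Psi_R\mid X_{-R:j}]=(1-E_0)\Psi_R.$$
Letting $R\to\infty$ shows that $(1-E_0)A_j$ is the same for all $j\ge d$. Therefore $E_0m_j=m_j$ for $j>d$, or equivalently $E_{-j}m=m$.

By (F3), $E[m\mid X_{-R:0}]$ is free of each $X_{-j}$ with $d<j\le R-d$. By (F1), it is then a function of $Y_R=(X_{-R:-R+d-1},X_{-d:0})$ alone.

Let $\xi$ be a bounded function of finitely many coordinates $X_t$, $t\le0$, with $E[\xi\mid X_{-d:0}]=0$. By (F2), $E[\xi\mid Y_R]\to0$ in $L^1$, and hence in $L^2$. For large $R$,
$$|E[m\xi]|\le\|m\|_2\,\|E[\xi\mid Y_R]\|_2\to0.$$
Such functions $\xi$ are dense in the orthogonal complement of $L^2(X_{-d:0})$ in $L^2(\mathcal F_0)$. Hence $m$ is a function of $X_{-d:0}$. Now $\Psi_d=A[m]$, and Lemma 2 gives $m\in\mathcal N$. ∎

### B.2 Sums of currents

Let $\mathcal P_n$ be the set of ordered pairs with $R<s,t\le n-R$ and $|s-t|>2R$. Write $c_{st}=c_{st}^{\theta_0}$ and $\zeta_{st}=\zeta(W_s,W_t)$. The law of the chain weighted by $c_{st}$ is $\tau_{st}$-invariant, and $c_{st}=c(W_s,W_t)$ on $\mathcal P_n$. Hence, for bounded $\psi$ and $(s,t)\in\mathcal P_n$,
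$$E[\zeta_{st}\psi]=-\tfrac12E[\zeta_{st}D_{st}\psi].\tag{9}$$

**Lemma 4.** *The statistic $U_n=n^{-3/2}\sum_{\mathcal P_n}\zeta_{st}$ satisfies $U_n-n^{-1/2}\sum_{t=1}^nm_t^\zeta\to0$ in $L^2$.*

*Proof.* Put $q(W,W')=\zeta(W,W')-\{g_\zeta(W)+g_\zeta(W')\}/2$ and $q_{st}=q(W_s,W_t)$. It suffices to show that $E(\sum_{\mathcal P_n}q_{st})^2=o(n^3)$.

By (9), $q_{st}$ has mean zero given all coordinates other than $X_s,X_t$. Thus $E[q_{st}q_{s't'}]=0$ unless one of $s',t'$ is within $R$ of one of $s,t$. There are $O(n^3)$ such quadruples.

Fix a large $L$. In all but $O(Ln^2)$ of these quadruples, the other two indices are more than $L$ away from each other and from the close pair. By (F2), we may then make the three groups of coordinates independent, at a cost tending to zero as $L\to\infty$. After this replacement the expectation vanishes, because $E[q\mid W]=E[q\mid W']=0$. Let $n\to\infty$ and then $L\to\infty$. ∎

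### B.3 Independence from slowly changing statistics

Call a uniformly bounded sequence $f_n=f_n(X_{1:n})$ *slow* if, for every $B<\infty$,
$$\frac1n\sum_{s\ne t}E\big[c_{st}(D_{st}f_n)^2;\ |Z_n|\le B,\ |Z_n\circ\tau_{st}|\le B\big]\to0,$$
where the sum runs over interior positions. Write $\gamma=N(0,\Sigma)$.

**Lemma 5.** *If $(f_n)$ is slow, then $E[f_n(F(Z_n)-\gamma F)]\to0$ for every bounded continuous $F$.*

*Proof.* Fix a coordinate $i$ and $\varepsilon>0$. By Lemma 3, choose a current $\zeta$ with $\|m^\zeta-m^{(i)}\|_2<\varepsilon$. Put $\Delta=\nabla A[m]$. Multiplying $\zeta$ by $1\{|\Delta|\le B_0\}$ gives another current, and preserves this inequality when $B_0$ is large. We may therefore assume that $\Delta$ is bounded where $\zeta\ne0$.

On $\mathcal P_n$ we have $D_{st}Z_n=n^{-1/2}\Delta(W_s,W_t)$. For smooth, compactly supported $F$, apply (9) to $f_nF(Z_n)$, using
$$D_{st}\{f_nF(Z_n)\}=f_nD_{st}F(Z_n)+F(Z_n\circ\tau_{st})D_{st}f_n.$$
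By Cauchy–Schwarz and slowness, the second term contributes $o(1)$ to $E[U_nf_nF(Z_n)]$. Taylor expansion of the first term gives
$$E[U_nf_nF(Z_n)]=E[f_nv_n^\top\partial F(Z_n)]+o(1),\qquad v_n=-\frac1{2n^2}\sum_{\mathcal P_n}\zeta_{st}\Delta(W_s,W_t).$$
By (F2) and (8), $v_n\to-\frac12E[\zeta\Delta]=E[m^\zeta m]$ in $L^2$. This limit is within $\varepsilon\|m\|_2$ of the $i$th column of $\Sigma$. Lemma 4 gives $\limsup\|U_n-Z_n^{(i)}\|_2\le\varepsilon$. Since $\varepsilon$ is arbitrary,
$$E\big[f_n\{Z_nF(Z_n)-\Sigma\,\partial F(Z_n)\}\big]\to0.$$

The signed measures $\nu_n=E[f_n;Z_n\in\cdot\,]$ have bounded total variations and bounded absolute second moments. Every subsequential weak limit $\nu$ satisfies $\int zF\,d\nu=\Sigma\int\partial F\,d\nu$. Cutoffs extend this identity to $F(z)=e^{\mathrm iv^\top z}$. The Fourier transform therefore solves $\partial\hat\nu(v)=-\Sigma v\,\hat\nu(v)$, so $\nu$ is a multiple of $\gamma$. ∎

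### B.4 Completion of the proof

Fix a bounded Lipschitz $F$, and put $\xi_n=F(Z_n)-\gamma F$. The sequence $\operatorname{sign}E[\xi_n\mid\mathcal S_n]$ is invariant under swaps, so it is slow. Lemma 5 gives $E|E[\xi_n\mid\mathcal S_n]|\to0$, which proves (i).

For (ii), note that a swap changes at most $2(d+1)$ terms of $Z_n$. Invariance of the weighted law gives
$$E[c_{st}|D_{st}Z_n|^2]\le C/n\tag{10}$$
for all interior $s\ne t$. Let $Q=Q_{\theta_0}$, and let $\mathcal E(f)=E[f(1-Q)f]$ be its Dirichlet form. Then $\mathcal E(\xi_n)\le C/n$. Let $\rho_n$ be the spectral measure of $\xi_n$ for $Q$.

Suppose that $k_n/n\to\infty$. The functions $f_n=e^{-k_n(1-Q)}\xi_n$ are uniformly bounded and satisfy $\mathcal E(f_n)\le C/k_n$, so they are slow. By Lemma 5,
$$\int e^{-k_n(1-\lambda)}\rho_n(d\lambda)=E[f_n\xi_n]\to0.\tag{11}$$
On $[-1,1]$ we have $\lambda^{2k}\le e^{-k(1-\lambda)}+(1-\lambda)$. Hence $\|Q^{k_n}\xi_n\|_2\to0$, which is the required convergence.

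Conversely, choose $F$ with positive variance under $\gamma$. Jensen's inequality gives
$$\|Q^k\xi_n\|_2^2\ge\|\xi_n\|_2^2\big(1-\mathcal E(\xi_n)/\|\xi_n\|_2^2\big)^{2k}.$$
The right side stays bounded away from zero along any subsequence with $k=O(n)$. ∎

## C Proof of Theorem 3

Put $\epsilon_v=\sqrt{w_{\theta_0+v}/w}-1$. Normalization of the kernels gives
$$E[2\epsilon_v+\epsilon_v^2\mid\mathcal F_{-1}]=0.\tag{12}$$
Letting $v\to0$ shows that $\dot\ell\in\mathcal M^K$.

For a coordinate vector $e_i$, the function $t^{-1}\log(w_{\theta_0+te_i}/w)-h_i$ belongs to $\mathcal L$. It converges in probability to $\dot\ell_i-h_i$ as $t\to0$. By Lemma 2, $\dot\ell-h\in\mathcal L^K$, and hence $m-h\in\mathcal L^K$.

Two scores therefore differ by an element of $\mathcal N^K$, so they have the same projection $m$. If $u^\top m=0$, then $u^\top h\in\mathcal L$, and (A1) gives $u=0$. Thus $J$ is positive definite.

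Define $Z_n$ from $m$ as in Theorem 2. Since $T_n-\sqrt nZ_n$ is $\Pi$-invariant,
$$\log\frac{\mu_{\theta_0+u/\sqrt n}(\mathrm{id})}{\mu_{\theta_0}(\mathrm{id})}=u^\top Z_n-\psi_n(u),\qquad\psi_n(u)=\log E[e^{u^\top Z_n}\mid\mathcal S_n].\tag{13}$$

We next bound $\psi_n(u)$ from above. Take $v=u/\sqrt n$ and $\Lambda_n=2\sum_{t=d+1}^n\log(1+\epsilon_{v,t})$, where $\epsilon_{v,t}$ is the shift of $\epsilon_v$. By (A2), $\sqrt n\epsilon_v\to u^\top\dot\ell/2$ in $L^2$, so $\max_t|\epsilon_{v,t}|=o_P(1)$. Expand the logarithm, center its linear term using (12), and apply the ergodic theorem to the quadratic terms. This gives
$$\Lambda_n=n^{-1/2}\sum_{t=d+1}^nu^\top\dot\ell_t-\tfrac12u^\top E[\dot\ell\dot\ell^\top]u+o_P(1).\tag{14}$$
The difference $R_n=\Lambda_n-u^\top Z_n$ is therefore $O_P(1)$. It is also $\mathcal S_n$-measurable, because it is a sum of shifts of an element of $\mathcal L$. Since $Ee^{\Lambda_n}=1$,
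$$e^{\psi_n(u)}=e^{-R_n}E[e^{\Lambda_n}\mid\mathcal S_n]=O_P(1)$$
for every $u$.

Together with Theorem 2(i), this gives
$$E[F(Z_n)\mid\mathcal S_n]\to\int F\,dN(0,J)\quad\text{in probability}\tag{15}$$
for every continuous $F$ of at most exponential growth. Hence $\psi_n$ and its first two derivatives converge to those of $u^\top Ju/2$, locally uniformly in probability.

The function (13) is concave, and $Z_n=O_P(1)$. With probability tending to one, it therefore has a unique maximizer, which equals $J^{-1}Z_n+o_P(1)$. Twice its maximum is $Z_n^\top J^{-1}Z_n+o_P(1)$, and $\partial^2\psi_n(u)=G_n(\theta_0+u/\sqrt n)/n$. All assertions now follow from Theorem 2(i). ∎

We also record that the CLE is regular. Consider a path in the model that is differentiable in quadratic mean, with parameter velocity $\dot\theta$ and with initial law continuous in total variation. By Lemma 2, its score is $\dot\theta^\top m$ plus an element of $\mathcal N$. The covariance of this score with $J^{-1}m$ is $\dot\theta$. Regularity follows from (1), (14) and Le Cam's third lemma.

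## D Proofs of Theorem 4 and Proposition 1

Let $Y_t=X_{t-d+1:t}$, with stationary law $p$ and transition operator $\mathsf P$ on $L^2(p)$. Let $\mathsf M$ be the projection onto constants. By (B2), $\|\mathsf P^k-\mathsf M\|\le C\varrho^k$ for some $\varrho<1$.

**Step 1: a family of stationary kernels.** For small $v\in\mathbb R^K$, define
$$F_v=v^\top h-|v|\sum_{j=0}^da(x_j)1\{a(x_j)>|v|^{-1/2}\}.$$
Then $F_v-v^\top h\in\mathcal L$ and $F_v\le(d+1)|v|^{1/2}$. Dominated convergence gives $\|e^{F_v}-1-v^\top h\|_2=o(|v|)$. Put
$$\mathsf P_v\phi(y)=E[e^{F_v(X_{1-d:1})}\phi(Y_1)\mid Y_0=y].$$

Let $\eta_j=|e^{F_v(X_{j-d:j})}-1|$, which is at most one for small $v$. For fixed $k$, small $v$ and unit vectors $\phi,\phi'$,
$$|\langle\phi',(\mathsf P_v^k-\mathsf P^k)\phi\rangle|\le2\sum_{j=1}^kE\big[|\phi'(Y_0)|\,\eta_j\,|\phi(Y_k)|\big].$$
For $j\le k/2$, replace $|\phi(Y_k)|$ by its conditional mean given $Y_j$. This mean is within $C\varrho^{k/2}$ in $L^2$ of a constant that is at most one. For $j>k/2$, treat $|\phi'(Y_0)|$ in the same way, conditioning on $Y_{j-1}$. Each summand is thus at most $\|\eta_1\|_2+C\varrho^{k/2}$. We can therefore fix $k$ such that
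$$\|\mathsf P_v^k-\mathsf M\|\le1/10\quad\text{for all small }v.$$

It follows that $\mathsf P_v^k$ has one simple eigenvalue within $1/10$ of 1, which must be real, and that the rest of its spectrum lies within $1/10$ of 0. Its rank-one eigenprojection is a limit of normalized powers. Hence this projection preserves positivity and commutes with $\mathsf P_v$.

We obtain nonnegative right and left eigenfunctions $\phi_v,\phi_v^*$ of $\mathsf P_v$, each of mean one, with eigenvalue $z_v>0$. They are positive almost everywhere by (F1). The kernel
$$w_{\theta_0+v}=w\,e^{F_v}\frac{\phi_v(x_{1:d})}{z_v\phi_v(x_{0:d-1})}$$
has parameter $\theta_0+v$ and a stationary law proportional to $\phi_v\phi_v^*p$.

**Step 2: its score.** For any $\phi$ of mean one, the bounds above give
$$\tfrac45\|\phi_v-\phi\|_2\le\|(1-\mathsf M)(\mathsf P_v^k-z_v^k)\phi\|_2.\tag{16}$$
Taking $\phi=1$ shows that $\phi_v\to1$ in $L^2$. The same argument applies to $\phi_v^*$, so the stationary laws converge in total variation. Also,
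$$z_v=E[e^{F_v}\phi_v(Y_1)]=1+v^\top Eh+o(|v|).$$

Let $\bar h=E[h(X_{1-d:1})\mid Y_0]$ and $\chi=\sum_{j\ge0}\mathsf P^j(\bar h-Eh)$. Since $\chi-\mathsf P\chi=\bar h-Eh$, we have $\|(\mathsf P_v-z_v)(1+v^\top\chi)\|_2=o(|v|)$. By (16), $\phi_v=1+v^\top\chi+o(|v|)$ in $L^2$.

Write $\sqrt{w_{\theta_0+v}/w}=\alpha/\beta$, where $\alpha^2=e^{F_v}\phi_v(Y_1)$ and $\beta^2=z_v\phi_v(Y_0)$. Using $|\sqrt t-1|\le|t-1|$ for uniform integrability, we obtain the $L^2$ expansions
$$\alpha=1+\tfrac12v^\top(h+\chi(Y_1))+o(|v|),\qquad\beta=1+\tfrac12v^\top(Eh+\chi(Y_0))+o(|v|).$$
On $\{\beta\ge1/2\}$ we have $|\alpha/\beta-1|\le2|\alpha-\beta|$. The complementary event depends only on $Y_0$ and has probability $o(|v|^2)$, while $E[(\alpha/\beta-1)^2\mid Y_0]\le2$. Hence (A2) holds with score
$$m_h=h-Eh+\chi(x_{1:d})-\chi(x_{0:d-1}).$$

For $f\in L^2(r)^K$, the function $h+f(x_d)$ also satisfies (B1). The same construction gives a family with parameter $\theta_0+v$ and score $m_{h+f}$. The limit in (2) is the covariance of this score. It is at least $J$, since $m_{h+f}-m\in\mathcal N^K$.

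**Step 3: the least favorable family.** Let $g\in\mathcal N$, and let $\delta$ be its one-variable part. Then $A[g]$ is square integrable and equals $-\delta(X_0)$ plus a function of the other coordinates. Let $\delta_M$ be the truncation of $\delta$ to $[-M,M]$. By (B3),
$$\operatorname{Var}\delta_M(X_0)\le C\,E\operatorname{Var}(\delta_M(X_0)\mid X_t,\ t\ne0)\le C\,E[A[g]^2].$$
Letting $M\to\infty$ gives $\delta\in L^2(r)$.

Apply this componentwise to $g=m_h-m$. Then $m_{h+\delta}-m$ is a martingale difference equal to a constant plus a coboundary. Its partial sums are $n$ times that constant plus $O_P(1)$. The ergodic theorem forces the constant to vanish, and the martingale central limit theorem then forces the variance to vanish. Hence $m_{h+\delta}=m$, which proves (2).

By (14), the corresponding stationary family is locally asymptotically normal with information $J$. The convolution theorem and the regularity shown in Appendix C complete the proof of Theorem 4. ∎

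*Proof of Proposition 1.* It suffices to show that $E[\dot\ell g]=0$ for every $g\in\mathcal N$.

In case (i), $g=f(X_0)-f'(X_{-1})$ for measurable $f,f'$. Truncate both functions to $[-M,M]$, and call the resulting difference $g_M$. Since $|g_M|\le|g|$, we have $g_M\to g$ in $L^2$. The mean of the bounded function $g_M$ under $r(x)w_\theta(y\mid x)$ does not depend on $\theta$. Differentiating gives $E[\dot\ell g_M]=0$, and we let $M\to\infty$.

In case (ii), the first part of Step 3 gives $\delta\in L^2(r)$. Since $\sum_tg_t=-\sum_t\delta(X_t)+O_P(1)$, the mean of $\delta$ is zero. Under $\theta_0+u/\sqrt n$, the statistic $-n^{-1/2}\sum_t\delta(X_t)$ has mean zero and bounded variance. By Le Cam's third lemma, its limit law has mean $u^\top E[\dot\ell g]$. This mean must therefore vanish. ∎

## E Proof of Theorem 5

**The initial estimator.** Put $\Delta_s=D_{s,s+n'}T_n$. The gradient of the objective at $\theta_0$ is the sum of the terms
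$$\Delta_s\frac{e^{\theta_0^\top\Delta_s}}{1+e^{\theta_0^\top\Delta_s}}.$$
Their second moments are bounded by (10). As in (9), each term is orthogonal to all square-integrable functions invariant under its swap. It is therefore orthogonal to all but $O(d)$ of the other terms, and the gradient is $O_P(\sqrt n)$.

On $|\theta-\theta_0|\le1$, the Hessian dominates $c_B\sum_s\Delta_s\Delta_s^\top1\{|\Delta_s|\le B\}$ for some $c_B>0$. By (F2), this sum divided by $n'$ converges in probability to $E[\Delta\Delta^\top;|\Delta|\le B]$, where $\Delta=\nabla A[h]$. For large $B$ the limit is positive definite, by (A1) and Lemma 2. Convexity now gives $\tilde\theta-\theta_0=O_P(n^{-1/2})$.

**A run at a deterministic parameter.** Let $\theta_n=\theta_0+u_n/\sqrt n$ with $u_n\to u$. By (15), there are events $A_n\in\mathcal S_n$, of probability tending to one, on which $E[e^{(2|u|+1)|Z_n|}\mid\mathcal S_n]\le C$. Put
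$$L_n=1_{A_n}\exp(u_n^\top Z_n-u_n^\top Ju_n/2),\qquad dP_n=L_n\,dP.$$
Both $E[L_n^2]$ and $E[L_n|Z_n|^4]$ are bounded for large $n$. The operator $Q_{\theta_n}$ is reversible for the finite measure $P_n$.

Let $F$ be bounded and continuous, and put $\xi_n=F(Z_n)-\int F\,dN(Ju,J)$. Define
$$j_n=\sqrt{nk_n},\qquad f_n=1_{A_n}e^{-j_n(1-Q_{\theta_n})}\xi_n.$$
The Dirichlet form of $f_n$ under $P_n$ is $O(1/j_n)=o(1/n)$. Where $|Z_n|\le B$ and $|Z_n\circ\tau_{st}|\le B$, we have $L_nc_{st}^{\theta_n}\ge c_B1_{A_n}c_{st}$. Hence $(f_n)$ is slow.

Lemma 5 and a truncation, justified by the bound on $E[L_n^2]$, give $E[f_n\xi_nL_n]\to0$. As in (11), the spectral measure $\rho_n$ of $\xi_n$ in $L^2(P_n)$ therefore satisfies $\int e^{-j_n(1-\lambda)}d\rho_n\to0$. Under $P_n$, the second moment of the average of $\xi_n$ along the run is at most
$$\int\min\Big\{1,\frac4{k_n(1-\lambda)}\Big\}d\rho_n\le e\int e^{-j_n(1-\lambda)}d\rho_n+\frac{Cj_n}{k_n}\to0.$$

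The run is stationary under $P_n$. The bound on $E[L_n|Z_n|^4]$ therefore extends convergence in probability of these averages to $F(z)=z$ and $F(z)=zz^\top$. The same convergence holds under $P$, because $1/L_n=O_P(1)$.

Thus the average $\bar Z$ of $Z_n$ along the run tends to $Ju$, and $\hat G/n\to J$. The scoring step taken from $\theta_n$ satisfies
$$\sqrt n(\check\theta-\theta_0)=u_n+(\hat G/n)^{-1}(Z_n-\bar Z)=J^{-1}Z_n+o_P(1).\tag{17}$$

**The estimated parameter.** By passing to subsequences, (17) and $\hat G/n\to J$ hold for every bounded deterministic sequence $u_n$. With probability arbitrarily close to one, $\sqrt n(\tilde\theta-\theta_0)$ lies in a bounded deterministic set with a bounded number of points. A union bound over these points gives both conclusions for the run at $\tilde\theta$. Comparison with (1) completes the proof. ∎
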